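# Sparse Mixed Linear Regression without Initialization: A Sharp Limit for the Invex Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barik and Honorio proposed a lifted, $\ell_1$-penalized program for sparse mixed linear regression and argued that it is invex, so that it needs no initialization. We determine how much of this can hold for Gaussian covariates and equally likely labels. The answer depends on the coefficient of determination $R^2$ of the ordinary regression that ignores the labels. If $R^2>4/(4+\pi^2)\approx0.288$, every local minimum of the population objective is global, for signals whose entries are spread out. The constant is optimal. Below it, for a class of signals that reaches the threshold, there are exponentially many spurious local minima whose labels are no better than chance. They persist at every sample size $n\gtrsim s^3\log d$, where $s$ is the sparsity and $d$ the dimension. They occur even without noise, when all the assumptions of Barik and Honorio hold.

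## 1 Introduction

We observe $n$ samples from the model

$$y_i=z_i^*\langle X_i,\beta_1^*\rangle+(1-z_i^*)\langle X_i,\beta_2^*\rangle+e_i,\tag{1}$$

where the labels $z_i^*\in\{0,1\}$ are hidden and $\beta_1^*,\beta_2^*\in\mathbb R^d$ are $s$-sparse. Fitting this model is NP-hard in the worst case [15]. Barik and Honorio [2] introduced a relaxation and argued that its Karush–Kuhn–Tucker (KKT) conditions imply global optimality. They concluded that any method reaching a stationary point should succeed with $\Omega(s^3\log^2d)$ samples.

We show that the KKT conditions are not sufficient. The natural weaker property is that every *local minimum* is global, and we find where it stops holding. The relevant quantity is

$$R^2=\frac{\operatorname{Var}\mathbb E[y\mid X]}{\operatorname{Var}y},\qquad\text{with critical value}\qquad R_c^2=\frac4{4+\pi^2}.$$

Two special cases make the threshold concrete. For noiseless regressors of equal norm, $R^2>R_c^2$ means that the angle between them is less than $\arccos\frac{4-\pi^2}{4+\pi^2}\approx115^\circ$. For disjoint supports and noise variance $\sigma^2$, it means $\|\beta_1^*-\beta_2^*\|^2/\sigma^2>16/(\pi^2-4)$.

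**Related Work.** The closest works are [2] and its sequel [3], which gives a second invexity kernel for the same objective. Städler et al. [12] studied $\ell_1$-penalized likelihoods for this model. Yi et al. [15] analyzed alternating minimization from a good start. Global convergence is known for EM [10] and alternating minimization [5] without a penalty, when the two fitted vectors are constrained to be opposite. Here both vectors are free, and the penalty creates the threshold.

Spheres of saddle points orthogonal to the signal are familiar from phase retrieval [6, 13], and our analysis centers on such a sphere. The computational lower bounds of [1, 4, 9] concern $n\lesssim s^2$ and signals that cancel on many coordinates. Our obstruction survives as $n\to\infty$ and needs no cancellation. We know of no earlier sharp landscape threshold for penalized mixed regression.

**Contribution.**

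- **A lower bound.** Below $R_c^2$ we construct $(d-2s)2^{\Omega(s)}$ spurious local minima, with explicit barriers. No choice of kernel can therefore make the program invex.
- **A matching guarantee.** Above $R_c^2$ the population objective has a single local minimum, up to exchanging the labels.
- **Finite samples.** The lower bound holds at the sample size of [2]. Above the threshold, all barriers vanish as $n$ grows, with logarithmic dependence on $d$.

## 2 Problem Setup

The samples are i.i.d., with independent $X_i\sim N(0,I_d)$, $e_i\sim N(0,\sigma^2)$ and $z_i^*\sim\mathrm{Bernoulli}(1/2)$. We allow $\sigma=0$ and take $d>2s$. Put

$$m^*=\tfrac12(\beta_1^*+\beta_2^*),\qquad\delta^*=\tfrac12(\beta_1^*-\beta_2^*),\qquad\tau^2=\|\delta^*\|^2+\sigma^2,\qquad\rho_0=\tfrac2\pi\tau .$$

Then $R^2=\|m^*\|^2/(\|m^*\|^2+\tau^2)$, so $R^2>R_c^2$ exactly when $\|m^*\|>\rho_0$.

For a candidate $b=(b_1,b_2)$ we write

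$$m=\tfrac12(b_1+b_2),\qquad\delta=\tfrac12(b_1-b_2),\qquad u=m-m^*,\qquad\rho=\|\delta\|.$$

The candidate assigns a sample to the regressor with the smaller squared residual. This is $b_1$ when $\langle X,\delta\rangle(y-\langle X,m\rangle)>0$. Its *accuracy* is the probability of labeling a fresh sample correctly.

Unmarked norms are Euclidean, and $\|\cdot\|_1$ is entrywise. Positive constants $c,C$ depend only on the parameter $\kappa$ of Assumption 4.1 and may change between occurrences.

## 3 The Relaxation and Its Landscape

We take the program of [2] with both regularizers equal to $n\lambda$, and divide its objective by $n$.

**Definition 3.1 (Lifted program).** Let $S_i=(X_i,-y_i)(X_i,-y_i)^\top$. Minimize

$$\mathcal E(t,W,U)=\frac1n\sum_{i=1}^n\Big[\frac{1+t_i}2\langle S_i,W\rangle+\frac{1-t_i}2\langle S_i,U\rangle\Big]+\lambda\|W\|_1+\lambda\|U\|_1$$

over $t\in[-1,1]^n$ and $W,U\succeq0$ with $W_{d+1,d+1}=U_{d+1,d+1}=1$.

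The argument for KKT sufficiency requires one invexity kernel for both the objective and the constraints. The kernel $(0,-W,-U)$ of [2] fails for the constraint $1-W_{d+1,d+1}\le0$. We therefore study the landscape directly.

A feasible point *lies over* $b$ if the last columns of $W$ and $U$ are $(b_1,1)$ and $(b_2,1)$. Define

$$\widehat L(b)=\frac1n\sum_i\min_{k=1,2}(y_i-\langle X_i,b_k\rangle)^2,\qquad P(b)=\lambda\sum_{k=1,2}(1+\|b_k\|_1)^2 .$$

Let $\widehat F=\widehat L+P$. The population versions are $L=\mathbb E\widehat L$ and $F=L+P$.

**Lemma 3.2.** *The minimum of $\mathcal E$ among points over $b$ is $\widehat F(b)$. Hence every local minimum of $\widehat F$ lifts to a local minimum of the program.*

*Moreover, take a feasible point over $b$, a path starting at $b$, and $\eta>0$. There is a feasible path from that point to a point over the endpoint, along which $\mathcal E$ is at most $\eta$ plus the larger of its initial value and the maximum of $\widehat F$ on the given path.*

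## 4 Main Results

### 4.1 Assumptions

The first assumption says that the signals are spread out and that each dominates the other on many coordinates.

**Assumption 4.1 (Spread signals).** For some $\kappa\ge1$, we have $\sigma\le\kappa$, $\|\beta_k^*\|_\infty\le\kappa/\sqrt s$ and $|R^2-R_c^2|\ge1/\kappa$. Each of the sets

$$J_1=\Big\{j:|\beta_{1j}^*|-|\beta_{2j}^*|\ge\tfrac1{\kappa\sqrt s}\Big\},\qquad J_2=\Big\{j:|\beta_{2j}^*|-|\beta_{1j}^*|\ge\tfrac1{\kappa\sqrt s}\Big\}$$

has at least $s/\kappa$ elements.

On $J_1\cup J_2$, both $|m_j^*|$ and $|\delta_j^*|$ are at least $c/\sqrt s$. The product $m_j^*\delta_j^*$ is positive on $J_1$ and negative on $J_2$. In particular $\|m^*\|,\|\delta^*\|,\tau\in[c,C]$ and $\big|\|m^*\|-\rho_0\big|\ge c$.

The second assumption is used only for the lower bound.

**Assumption 4.2 (Paired signals).** Let $J=\operatorname{supp}m^*$. For $j\in J$, we have $\beta_{1j}^*\beta_{2j}^*\ge0$ and $|m_j^*|\ge1/(2\kappa\sqrt s)$. Call $(|\beta_{1j}^*|,|\beta_{2j}^*|)$ the *type* of $j$. Each type $(a,a')$ occurs in $J$ an even number of times, and as often as $(a',a)$.

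For example, take two vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. Assumption 4.2 holds whenever $|J_1|$ and the number of shared entries of equal sign are even.

### 4.2 Main Theorems

Let $H(\psi)=\frac2\pi(\cos\psi+\psi\sin\psi)$, which is even and strictly increasing on $[0,\pi/2]$. Put $\psi_*=\arcsin(\|\delta^*\|/\tau)$ and $\rho_*=\tau H(\psi_*)$. Let $b^\pm$ be the candidates with

$$m=m^*,\qquad\delta=\pm\rho_*\delta^*/\|\delta^*\|.$$

The labels of $b^+$ are those of the Bayes classifier. When $\sigma=0$, we have $b^+=(\beta_1^*,\beta_2^*)$.

**Theorem 4.3 (Sharp threshold).** *Let Assumption 4.1 hold, with $s\ge C$ and $0<\lambda\le c/s$.*

1. *If $R^2>R_c^2$, then $F$ has exactly two local minima. They differ by exchanging $b_1$ and $b_2$, both are global, and they lie within $C\lambda s$ of $b^+$ and $b^-$.*
2. *If $R^2<R_c^2$ and Assumption 4.2 holds, then $F$ has at least $M=(d-2s)2^{s/\kappa}$ strict local minima that have accuracy exactly $1/2$ and value at least $\min F+c$.*

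For these signals the error bound of [2] is of order $\lambda s$. Thus $\lambda\le c/s$ is, up to a constant, the whole range in which that bound is informative.

**Theorem 4.4 (Finite samples).** *Under the conditions of Theorem 4.3, each of the following holds with probability at least $1-C/d$.*

1. *Let $R^2>R_c^2$ and $n\ge C\log d/\lambda$. Every feasible point with $\mathcal E\le\widehat F(0)$, including every KKT point, is joined by a feasible path to a point over a global minimizer of $F$. Along it, $\mathcal E$ exceeds its initial value by at most $C\sqrt{\log d/(\lambda n)}$.*
2. *Let $R^2<R_c^2$, let Assumption 4.2 hold, and let $n\ge Cs^3\log d$ and $\lambda\ge C\sqrt{\log d/n}$. The lifted program has at least $M/2$ local minima that exceed its optimal value by at least $c$ and mislabel a fraction $\frac12+O(s^{-1/4})$ of the samples. Every feasible path from one of them to a lower value rises by at least $c\min(\lambda^2s,s^{-2})$.*

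When $\sigma=0$, the identifiability assumption of [2] holds almost surely. Their eigenvalue and incoherence assumptions hold because the covariance is $I_d$. Their conditions on the sample sizes and regularizers are only lower bounds. Part 2 therefore gives non-global KKT points under their hypotheses.

## 5 Theoretical Analysis

Throughout, Assumption 4.1 holds, $s\ge C$ and $0<\lambda\le c/s$. The lemmas are proved in the appendices.

**Proof Sketch.** The loss $L$ has a sphere of saddle points

$$\mathcal M=\{b:\ m=m^*,\ \delta\perp\delta^*,\ \|\delta\|=\rho_0\}.$$

Since $|b_{1j}|+|b_{2j}|=2\max(|m_j|,|\delta_j|)$, the total $\ell_1$ norm does not depend on $\delta$ inside the box $|\delta_j|\le|m_j|$. If $\|m^*\|>\rho_0$, a vector of length $\rho_0$ cannot fill the box, and the slack provides an escape direction. If $\|m^*\|<\rho_0$, the loss pushes $\delta$ into a corner of the box, where the penalty holds it. One irrelevant coordinate supplies the missing length.

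### 5.1 Stationarity Conditions

View $\mathbb R^d$ inside $\mathbb R^{d+1}$, with orthogonal projection $\Pi$. Put

$$a_1=(\delta^*-u,\sigma),\qquad a_2=(\delta^*+u,\sigma).$$

Write $a_k=\alpha_k\hat a_k$ and $\delta=\rho\hat\delta$, where $\alpha_k=\|a_k\|$ and hats denote unit vectors. Set $\psi_k=\arcsin\langle\hat a_k,\hat\delta\rangle$. For a zero vector we use the direction $\delta^*/\|\delta^*\|$.

Given the label, $y-\langle X,m\rangle$ equals $\langle G,a_1\rangle$ or $-\langle G,a_2\rangle$, where $G$ is standard Gaussian and $\Pi G=X$. The classical formula $\mathbb E|\langle G,a_k\rangle\langle G,\delta\rangle|=\alpha_k\rho H(\psi_k)$ gives

$$L=\tau^2+\|u\|^2+\rho^2-\rho\sum_k\alpha_kH(\psi_k),\tag{2}$$

$$\nabla_mL=2u+\tfrac2\pi\rho\big[\cos\psi_1\,\Pi\hat a_1-\cos\psi_2\,\Pi\hat a_2+(\psi_1-\psi_2)\hat\delta\big],\tag{3}$$

$$\nabla_\delta L=2\delta-\tfrac2\pi\sum_k\alpha_k\big[\cos\psi_k\,\hat\delta+\psi_k\Pi\hat a_k\big].\tag{4}$$

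Let $\mathcal A_k$ be the event that a sample is assigned to $b_k$. Ties are broken by using $\hat a_1,\hat a_2,\hat\delta$ in place of $a_1,a_2,\delta$. Then

$$\mathbb P(\mathcal A_1)=\frac12+\frac{\psi_1-\psi_2}{2\pi},\qquad\text{accuracy}=\frac12+\frac{\psi_1+\psi_2}{2\pi}.\tag{5}$$

Freezing these assignments gives a convex quadratic $Q\ge L$ that agrees with $L$ at $b$. Its gradient at $b$ is given by (3)–(4), and we denote it by $\nabla L$ even where $L$ is not differentiable. A local minimum of $F$ minimizes $Q+P$. Hence, for some $g_k\in\partial\|b_k\|_1$,

$$-\nabla_{b_k}L=2\,\mathbb E\big[1_{\mathcal A_k}(y-\langle X,b_k\rangle)X\big]=\ell_kg_k,\qquad\ell_k=2\lambda(1+\|b_k\|_1).\tag{6}$$

### 5.2 Locating the Local Minima

**Lemma 5.1.** *Every local minimum of $F$ satisfies $\mathbb P(\mathcal A_k)\ge c$, $\|b_k\|\le C$, $\ell_k\le C\lambda\sqrt s$ and $\|\nabla L\|\le C\lambda s$.*

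**Lemma 5.2.** *In any dimension, let $\delta^*\ne0$ and $\sigma\ge0$. Suppose that (3) and (4) vanish, with arbitrary unit directions assigned to zero vectors, and that $|\psi_1-\psi_2|<\pi$. Then $b\in\{b^+,b^-\}\cup\mathcal M$.*

Together these show that the distance from a local minimum to $\{b^+,b^-\}\cup\mathcal M$ tends to zero uniformly as $s\to\infty$ and $\lambda s\to0$. Indeed, take any sequence of instances and local minima in this regime. Identify the span of $u,\delta^*,\hat\delta$ isometrically with a subspace of $\mathbb R^3$. By Lemma 5.1, all quantities in (3)–(4) converge along a subsequence. By (5), the limit satisfies the hypotheses of Lemma 5.2.

### 5.3 Above the Threshold

**Lemma 5.3.** *The loss $L$ is $c$-strongly convex within distance $c$ of each of $b^+$ and $b^-$.*

**Lemma 5.4.** *If $R^2>R_c^2$, then $F$ has no local minimum within distance $c$ of $\mathcal M$.*

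Every local minimum thus lies in one of the two balls of Lemma 5.3, and each ball contains at most one. A global minimum exists because $P$ is coercive, and exchanging $b_1$ and $b_2$ gives another. Since $\nabla L(b^\pm)=0$, strong convexity and Lemma 5.1 give the distance bound $C\lambda s$. This proves Theorem 4.3(1). ∎

### 5.4 Construction of Spurious Minima

Now let $R^2<R_c^2$ and let Assumption 4.2 hold. As in the primal-dual witness argument of [2], we prescribe the supports and verify strict dual feasibility. Our supports mix the two true ones.

Choose a coordinate $j_0$ outside both true supports. Choose $\epsilon\in\{\pm1\}^J$ with sum zero over each type, and extend it by zero. There are at least $(d-2s)2^{|J|/2}\ge M$ choices. Below, $\odot$ is the entrywise product and $\mathbf e_j$ is a coordinate vector.

**Lemma 5.5.** *There are a vector $m$ with support $J$ and a number $\gamma\in[c,C]$ such that each candidate with $\delta=\epsilon\odot m+\gamma\mathbf e_{j_0}$ has the following properties.*

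1. *$\|u\|_\infty\le C\lambda\sqrt s$ and $\|u\|+|\rho-\rho_0|\le C\lambda s$.*
2. *The vectors $u,\delta,\delta^*$ are mutually orthogonal, and $m\perp\delta^*$.*
3. *$\ell_1=\ell_2=\ell\asymp\lambda\sqrt s$. Also $\nabla_mL=Au$ and $\nabla_\delta L=-B\delta$, where $B=2\ell/\gamma$ and $A=2-\frac{16}{\pi^2(2+B)}$.*
4. *If $b_{kj}\ne0$, then $\partial_{b_{kj}}L=-\ell\operatorname{sign}b_{kj}$. Otherwise $|\partial_{b_{kj}}L|\le\ell-c\lambda$.*

**Lemma 5.6.** *Let $r=c_0\min(\lambda s,s^{-1/2})$ for a sufficiently small constant $c_0$. Each of these candidates satisfies*

$$F(b+h)\ge F(b)+c\|h\|_1^2/s\qquad\text{whenever }\|h\|_1\le r.$$

The candidates are therefore strict local minima. They have $\psi_1=\psi_2=0$, so their accuracy is $1/2$. By (2),

$$F(b)=\tau^2-\rho_0^2+O(\lambda s),\qquad F(b^+)=\tau^2-\rho_*^2+O(\lambda s).$$

Since $\rho_*\ge\rho_0+c$, this proves Theorem 4.3(2). ∎

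### 5.5 Going Back to Finite Samples

We use one published concentration result. Write $\|\cdot\|_{\rm sg}$ for the sub-Gaussian norm.

**Lemma 5.7 ([7, Theorem 5.5] and [14]).** *Let $f_h$ be functions of one sample, indexed by a subset of the $\ell_1$ ball of radius $\Lambda$ in $\mathbb R^{2d+1}$. Suppose that $\|f_h-f_{h'}\|_{\rm sg}\le C\|h-h'\|$ and $\|f_h\|_{\rm sg}\le V\le C\Lambda$. With probability at least $1-1/d$,*

$$\sup_h\Big|\frac1n\sum_if_h(X_i,y_i)^2-\mathbb Ef_h^2\Big|\le C\Big(V\Lambda\sqrt{\frac{\log d}n}+\frac{\Lambda^2\log d}n\Big).$$

This is Dirksen's bound, with the $\gamma_2$ functional bounded by $C\Lambda\sqrt{\log d}$ through the majorizing measure theorem.

**Proof of Theorem 4.4(1).** For fixed $t$ the program is convex. A KKT point is therefore no worse than the zero regressors, whose value is $\widehat F(0)$.

For $\theta\in[0,1]$ let $f_{\theta,b}=\min_k|\theta y-\langle X,b_k\rangle|$. Gaussian anti-concentration gives $\mathbb Ef_{\theta,b}^2\ge c(\min_k\|b_k\|-\kappa)_+^2$. Let $C_0=\mathbb Ey^2+3$. Choose $C_1$ so large that both of the following hold:

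- $\mathbb Ef_{\theta,b}^2>C_0+3$ when $\min_k\|b_k\|\ge C_1$;
- $P(b)>C_0+3$ when $\|b\|_1>C_1/\sqrt\lambda$.

Let $\mathcal D=\{b:\min_k\|b_k\|\le C_1,\ \|b\|_1\le C_1/\sqrt\lambda\}$. Lemma 5.7 bounds the deviations on $[0,1]\times\mathcal D$ by $\varepsilon=C\sqrt{\log d/(\lambda n)}\le1$. In particular $\widehat F(0)\le C_0$.

The set $\{F\le C_0+3\}$ lies in $\mathcal D$, and so does $\{\widehat F\le C_0\}$. For the latter, only $\min_k\|b_k\|>C_1$ needs to be excluded. In that case $\theta=C_1/\min_k\|b_k\|$ would give $\widehat L(b)\ge\frac1n\sum_if_{\theta,\theta b}(X_i,y_i)^2>C_0$.

Now suppose $\widehat F(b)\le\widehat F(0)$. The component of $\{F<F(b)+\varepsilon\}$ containing $b$ is bounded, open and path connected. A minimizer of $F$ on its closure lies inside it. It is thus a local minimum, and is global by Theorem 4.3(1). On a path to it within the component, $\widehat F\le\widehat F(b)+3\varepsilon$. Lemma 3.2 with $\eta=\varepsilon$ lifts this path. ∎

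**Proof of Theorem 4.4(2).** Fix a candidate $b$ from Lemma 5.5. Put $f=f_{1,b}$ and $w_h=f_{1,b+h}-f$. Then

$$f_{1,b+h}^2-f^2=w_h^2+\frac{(w_h+rf)^2-(w_h-rf)^2}{2r}.$$

Apply Lemma 5.7 to each of the three squares, with $\Lambda=r$ and $V=Cr$. With probability at least $1-3/d$,

$$\sup_{\|h\|_1\le r}\big|(\widehat L-L)(b+h)-(\widehat L-L)(b)\big|\le Cr\sqrt{\log d/n}.$$

The conditions on $n$ and $\lambda$ make this an arbitrarily small multiple of $r^2/s$. By Lemma 5.6, $\widehat F\ge\widehat F(b)+cr^2/s$ on the boundary of the ball. A minimizer over the ball is therefore a local minimum with the stated barrier. Its value is at least $\widehat F(b)-Cr\sqrt{\log d/n}$. Concentration at the fixed points $b$ and $b^+$ gives the constant gap to the optimum.

At $b$, the number of wrong labels is $\mathrm{Binomial}(n,1/2)$. With probability at least $1-C/d$, the following also hold:

- the fraction of wrong labels at $b$ is $\frac12+O(s^{-1/4})$;
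- at most $Cns^{-1/4}$ samples have $\min(|\langle X_i,\delta\rangle|,|y_i-\langle X_i,m\rangle|)\le s^{-1/4}$;
- every design column has norm at most $2\sqrt n$.

By the last property and Markov's inequality, any $h$ in the ball changes either linear form by $s^{-1/4}$ or more on at most $Cns^{-1/2}$ samples. This proves the claim about labels throughout the ball.

Each candidate succeeds with probability at least $1-C/d$. By Markov's inequality, at least half succeed with probability at least $1-2C/d$. The centers are at least $c/\sqrt s$ apart, so the balls are disjoint for small $c_0$. Lemma 3.2 lifts both the minima and their barriers. ∎

## 6 Concluding Remarks

For the signals considered here, the relaxation of [2] is free of spurious population minima above $R^2=4/(4+\pi^2)$, and this constant cannot be lowered. The criterion involves only a regression that ignores the labels.

Our finite-sample guarantee bounds barrier heights and does not exclude shallow local minima. At $\lambda\asymp1/s$, the two barrier bounds of Theorem 4.4 separate once $n\ge Cs^5\log d$, and we have not optimized this exponent. The lower bound uses Assumption 4.2, so we do not claim that every signal below the threshold has spurious minima. Unequal label probabilities, unequal regularizers and correlated designs remain open.

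## Appendix A: Proof of Lemma 3.2

Let $\tilde b=(b_1,1)$. A Schur complement gives $W\succeq\tilde b\tilde b^\top$. With $g=\operatorname{sign}\tilde b$,

$$\langle S_i,W\rangle\ge(y_i-\langle X_i,b_1\rangle)^2,\qquad\|W\|_1\ge g^\top Wg\ge(1+\|b_1\|_1)^2.$$

Both are equalities for $W=\tilde b\tilde b^\top$. The same holds for $U$. Minimizing over $t$ gives $\widehat F(b)$.

To lift a path, first move $W$ and $U$ linearly to these rank-one matrices. By convexity, $\mathcal E$ stays at most its initial value. Let $t_i(b)$ be the truncation to $[-1,1]$ of

$$\eta^{-1}\big[(y_i-\langle X_i,b_2\rangle)^2-(y_i-\langle X_i,b_1\rangle)^2\big].$$

This is continuous in $b$, and the resulting rank-one point has value at most $\widehat F(b)+\eta$. Move $t$ linearly to $t(b)$, and then follow the given path through these points. ∎

## Appendix B: Proof of Lemma 5.1

**Sparsity.** Suppose two coordinates $i,j$ outside the true supports have the same nonempty pattern $\{k:b_{ki}\ne0\}=\{k:b_{kj}\ne0\}$. Rotate both regressors in the $(i,j)$ plane by a small angle $\theta$. This preserves $L$, and

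$$1+\|b_k(\theta)\|_1=c_k+p_k\cos\theta+q_k\sin\theta,\qquad c_k\ge1,\quad|q_k|\le p_k=|b_{ki}|+|b_{kj}|.$$

The second derivative of its square at zero is $2q_k^2-2(c_k+p_k)p_k\le-2p_k$. This contradicts local minimality. So at most three coordinates outside the true supports are active.

By (3)–(4), $b$ and $\nabla L$ are supported on a common set of at most $2s+3$ coordinates. Then (6) gives

$$\ell_k\le C\lambda\sqrt s\,(1+\|b_k\|),\qquad\|\nabla_{b_k}L\|\le C\lambda s(1+\|b_k\|).\tag{7}$$

**Boundedness.** Pair (6) with $b_k$ and apply Cauchy–Schwarz to get $\mathbb E[1_{\mathcal A_k}\langle X,b_k\rangle^2]\le\mathbb Ey^2$. Gaussian anti-concentration bounds the left side below by $\mathbb P(\mathcal A_k)^3\|b_k\|^2/8$. It remains to prove $\mathbb P(\mathcal A_k)\ge c$.

**No group is nearly empty.** Otherwise, by symmetry, there is a sequence of instances and local minima with $s\to\infty$, $\lambda s\to0$ and $\mathbb P(\mathcal A_1)\to0$. Then $b_2$ is bounded. By (6), (7) and Hölder's inequality,

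$$m^*-b_2=\mathbb E[(y-\langle X,b_2\rangle)X]\to0.$$

Put $f_k=(\beta_k^*-b_2,\sigma)$ and $p_k=(\beta_k^*-b_1,\sigma)$, so that $\|f_k\|=\tau+o(1)$. Define

$$q_k=\|p_k\|^2-\|f_k\|^2,\qquad\Delta_k=2\|f_k\wedge p_k\|=2\|f_k\wedge(b_1-b_2)\|,$$

where $\|f\wedge p\|$ is the area of the parallelogram spanned by $f$ and $p$. Let $\phi_k\in[0,\pi]$ be the polar angle of $(q_k,\Delta_k)$, taken to be zero at the origin. The Gaussian formula behind (2) gives

$$L=\tfrac12\sum_k(\|f_k\|^2-\Gamma_k),\qquad\Gamma_k=\mathbb E\big(\langle G,f_k\rangle^2-\langle G,p_k\rangle^2\big)_+=\tfrac1\pi(\Delta_k-q_k\phi_k).$$

The partial derivatives are

$$\pi\,\partial_\Delta\Gamma=\sin^2\phi,\qquad\pi\,\partial_q\Gamma=\sin\phi\cos\phi-\phi=-\tfrac23\phi^3+O(\phi^5).\tag{8}$$

Also $\phi_k/\pi$ is the probability that component $k$ strictly prefers $b_1$. Hence $\phi_k\to0$.

Let $T=1+\|b_1\|$. We claim that, along a subsequence,

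$$\Delta_k=o(T),\qquad\Delta_k\phi_k\to0.\tag{9}$$

If $T$ is bounded, this follows from $\Delta_k=q_k\tan\phi_k$. Otherwise assume $T\to\infty$ and $\Delta_k/T\to\varsigma_k$. Then $q_k/T^2\to1$ and $T\phi_k\to\varsigma_k$.

Replace $b_1$ by $(1-\theta)b_1$. At $\theta=0^+$, the quantity $q_k$ decreases at rate $(2+o(1))T^2$. The quantity $\Delta_k$ changes at rate at most $2\|f_k\wedge b_1\|=(\varsigma_k+o(1))T$. By (8),

$$\pi T\,\Gamma_k'\ge\tfrac43\varsigma_k^3-\varsigma_k^3-o(1).$$

The penalty decreases along this move, so local minimality forces $\varsigma_1=\varsigma_2=0$. This proves (9).

Since $f_1-f_2=2\delta^*$, (9) yields $b_1=m^*+\xi\delta^*+o(T)$ for some scalars $\xi$. On one of $J_1,J_2$, every entry of $m^*+\xi\delta^*$ has magnitude at least $c(1+|\xi|)/\sqrt s$. As $T\le C(1+|\xi|)$, the vector $b_1$ has at least $cs\ge6$ nonzero entries.

Choose a unit vector $h$ supported on those entries and orthogonal to $\beta_1^*,\beta_2^*,b_1,b_2,\operatorname{sign}b_1$. For small $\theta>0$, replacing $b_1$ by $b_1+\sqrt\theta\,h$ preserves the penalty. It adds $\theta$ to $q_k$ and $4\theta\|f_k\|^2$ to $\Delta_k^2$. If $\Delta_k>0$, then by (8) and (9),

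$$\pi\Gamma_k'=2\|f_k\|^2\sin^2\phi_k/\Delta_k-O(\phi_k^3)>0.$$

If $\Delta_k=0$, then $\Gamma_k$ starts at zero and becomes positive. So $L$ strictly decreases, a contradiction. ∎

## Appendix C: Proof of Lemma 5.2

Define the even functions

$$\zeta=\tfrac2\pi H\cos\psi,\qquad\chi=\zeta+\tfrac2\pi H\frac{\psi}{\sin\psi}.$$

Differentiation gives $\zeta''=-\frac8{\pi^2}\psi\sin2\psi$ and $\chi'=-\zeta'\cot^2\psi$. Also $\zeta'(0)=0$, and both $\chi$ and $\zeta-\psi\zeta'$ equal $1$ at $\pi/2$. On $[0,\pi/2]$ we therefore have:

- $\zeta\le4/\pi^2$ and $\zeta<\chi\le1$, with $\chi=1$ only at $\pi/2$;
- $(1-\zeta)/\psi$ is strictly decreasing, since its derivative is $(\zeta-\psi\zeta'-1)/\psi^2$;
- $\sin\psi/H=\frac\pi2(\cot\psi+\psi)^{-1}$ is strictly increasing.

A subscript $k$ denotes evaluation at $\psi_k$. Pairing (4) with $\hat\delta$ gives $2\rho=\sum_k\alpha_kH_k>0$. Set $x_k=\alpha_kH_k/\rho$, so that $x_1+x_2=2$. By the symmetries $u\mapsto-u$ and $\delta\mapsto-\delta$, assume $x_1\ge1\ge x_2$ and $\psi_1\ge0$.

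Write $\Pi\hat a_k=\sin\psi_k\,\hat\delta+H_kv_k$ with $v_k\perp\hat\delta$. If $\sigma=0$ and $x_k>0$, then $\|v_k\|=\cos\psi_k/H_k$. In all cases $\|v_k\|\le\pi/2$. Using $2u=a_2-a_1$, the remaining equations become

$$\frac{\sin\psi_1}{H_1}(x_1-\chi_1)=\frac{\sin\psi_2}{H_2}(x_2-\chi_2),\tag{10}$$

$$x_1\psi_1v_1+x_2\psi_2v_2=0,\qquad(x_1-\zeta_1)v_1=(x_2-\zeta_2)v_2.\tag{11}$$

Unless $v_1=v_2=0$, the determinant of (11) vanishes:

$$(x_1-\zeta_1)x_2\psi_2+(x_2-\zeta_2)x_1\psi_1=0.\tag{12}$$

If $v_1=v_2=0$, then $\psi_1\ge|\psi_2|$. For $\sigma=0$ this holds because $\psi_1=\pi/2$. For $\sigma>0$ it follows from $x_k=\frac{2\sigma}{\pi\rho}(1+\psi_k\tan\psi_k)$.

**Case $\psi_2>0$.** By (10), $x_2\ge\chi_2>\zeta_2$. Thus (12) fails and $v_1=v_2=0$. Write $\Pi a_k=\theta_k\hat\delta$, where $\theta_1\ge\theta_2>0$.

If $\sigma=0$, then $\psi_1=\psi_2=\pi/2$, and (10) gives $\theta_1=\theta_2$. If $\sigma>0$, then (10) says $\Upsilon(\theta_1)=\Upsilon(\theta_2)>0$, where

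$$\Upsilon(\theta)=\theta-\tfrac2\pi\rho(\psi+\sin\psi\cos\psi),\qquad\psi=\arctan(\theta/\sigma).$$

This function vanishes at zero and is convex on $[0,\infty)$, because $\Upsilon'=1-\frac{4\rho}{\pi\sigma}\cos^4\psi$. Again $\theta_1=\theta_2$. Hence $u=0$, $\delta$ is parallel to $\delta^*$, and $\rho=\rho_*$.

**Case $\psi_2=0$.** By (10), either $\psi_1=0$, or $\psi_1=\pi/2$ and $x_1=1$. The second option gives $\sigma=0$, $v_1=0$, $x_2=1$ and $v_2\ne0$, contradicting (11).

So $\psi_1=0$ and $\rho=(\alpha_1+\alpha_2)/\pi$. The Dunkl–Williams inequality [8] states that $(\alpha_1+\alpha_2)\|\hat a_1-\hat a_2\|\le2\|a_1-a_2\|$, and it extends to $\alpha_2=0$ by continuity. Then (3) gives $\|u\|\le\frac4{\pi^2}\|u\|$. Thus $u=0$ and $b\in\mathcal M$.

**Case $\psi_2<0$.** We first show that $\psi_1\ge|\psi_2|$. This is known if $v_1=v_2=0$, so assume (12). If $x_2>0$, dividing by $x_1x_2$ gives

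$$(1-\zeta_1)|\psi_2|\le(1-\zeta_1/x_1)|\psi_2|=(1-\zeta_2/x_2)\psi_1\le(1-\zeta_2)\psi_1.$$

The claim follows because $(1-\zeta)/\psi$ is strictly decreasing. If $x_2=0$, then $\sigma=0$, $x_1=2$ and $\psi_1v_1=0$. The value $\psi_1=0$ would give $2-4/\pi^2\le4/\pi^2$ in (11). So $v_1=0$ and $\psi_1=\pi/2$.

Now (10) and the monotonicity of $\sin\psi/H$ give $x_1-\chi_1\le\chi_2-x_2$. Hence $\chi_1=\chi_2=1$, that is, $\psi_1-\psi_2=\pi$. This was excluded. ∎

## Appendix D: Proof of Lemma 5.3

Let $N(a,\delta)=\mathbb E|\langle G,a\rangle\langle G,\delta\rangle|$, and let $\sin\psi=\langle\hat a,\hat\delta\rangle$. Conditioning on $\langle G,a\rangle=0$, as for the ReLU kernel in [11], gives

$$\nabla_a^2N=\frac{2\|\delta\|\cos\psi}{\pi\|a\|}\big(I-\hat a\hat a^\top+\nu\nu^\top\big).$$

Here $\nu$ is the direction of the component of $\delta$ orthogonal to $a$. The formula for $\nabla_\delta^2N$ is symmetric, and the mixed derivative is $\mathbb E[\operatorname{sign}(\langle G,a\rangle\langle G,\delta\rangle)GG^\top]$. All three are continuous for $a,\delta\ne0$, including at parallel vectors, where $\cos\psi=0$.

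Since $L$ is even in $u$, its Hessian in $(m,\delta)$ is block diagonal at $b^\pm$. With $\zeta$ as in Appendix C, the $m$ block is at least

$$2(1-2\zeta(\psi_*))I\succeq2(1-8/\pi^2)I.$$

In the $\delta$ block, $\nu$ is the noise axis and is removed by $\Pi$. That block is at least

$$2\Big(1-\frac{2\sigma}{\pi\rho_*}\Big)I\succeq2(1-\rho_0/\rho_*)I\succeq cI.$$

Comparing a second directional derivative at two points involves only a bounded number of vectors. By rotation invariance and compactness, the radius on which these bounds persist is therefore independent of $s$ and $d$. ∎

## Appendix E: Proof of Lemma 5.4

Suppose there is a sequence of instances and local minima with $s\to\infty$, $\lambda s\to0$ and distance to $\mathcal M$ tending to zero. Put $\Psi=|\psi_1|+|\psi_2|\to0$. Equation (4) reads

$$\nabla_\delta L=\mu\delta-\tfrac2\pi\big[(\psi_1+\psi_2)\delta^*+(\psi_2-\psi_1)u\big],\qquad\mu=2-\frac2{\pi\rho}\sum_k\alpha_k\cos\psi_k.\tag{13}$$

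**A direction along which the penalty is constant.** Let $K=\{j:|\delta_j|<|m_j|\}$. Above the threshold,

$$\|m_K\|^2\ge\|m\|^2-\rho^2\ge c.$$

Since $\|m_K\|\le\|u\|+\kappa\sqrt{|K|/s}$, we have $|K|\ge cs\ge5$. Choose a unit vector $h$ supported on $K$ and orthogonal to $\delta,\delta^*,u,\operatorname{sign}m$. Replacing $\delta$ by $\delta+\theta h$ preserves $P$ for small $\theta$, and changes $L$ by $\mu\theta^2/2+o(\theta^2)$. Hence $\mu\ge0$.

**Both angles vanish exactly.** Put $\Phi=-\langle\nabla_\delta L,\delta\rangle$ and

$$D=\|b_1\|_1-\|b_2\|_1,\qquad D_1=\|b_2\|_1-\langle g_1,b_2\rangle,\qquad D_2=\|b_1\|_1-\langle g_2,b_1\rangle.$$

Then $D_1,D_2\ge0$. Since $\ell_1-\ell_2=2\lambda D$, equation (6) gives

$$2\Phi=2\lambda D^2+\ell_1D_1+\ell_2D_2,\qquad-2\langle\nabla_mL,\delta\rangle=(\ell_1+\ell_2)D+\ell_1D_1-\ell_2D_2.\tag{14}$$

Pairing (13) with $\delta$ gives $\Phi+\mu\rho^2=\frac2\pi\rho\sum_k\alpha_k\psi_k\sin\psi_k$. Both terms on the left are nonnegative, so

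$$\mu,\ \Phi,\ \ell_kD_k=O(\Psi^2),\qquad\lambda\sqrt s\,|D|\le\sqrt{\lambda s\,\Phi}=o(\Psi).\tag{15}$$

By (14), (15) and Lemma 5.1, $\langle\nabla_mL,\hat\delta\rangle=o(\Psi)$. On the other hand, (3) and $2u=a_2-a_1$ give

$$\langle\nabla_mL,\hat\delta\rangle=\tau(1-8/\pi^2)(\psi_2-\psi_1)+o(\Psi).$$

Thus $\psi_2-\psi_1=o(\Psi)$.

Let $J'=\{j\in J_1\cup J_2:|u_j|\le|m_j^*|/2\}$. This omits only $o(s)$ elements of $J_1\cup J_2$, so $\|\delta^*_{J'}\|\ge c$. On $J'$ we have $|\delta_j^*|\le C(|b_{1j}|+|b_{2j}|)$. Moreover,

$$\sum_j|g_{1j}-g_{2j}|(|b_{1j}|+|b_{2j}|)=D_1+D_2.$$

Therefore (6) and (15) give

$$|\langle\nabla_\delta L,\delta^*_{J'}\rangle|\le C\lambda\sqrt s\,|D|+C\min(\ell_1,\ell_2)(D_1+D_2)=o(\Psi).$$

Comparing with (13) yields $\psi_1+\psi_2=o(\Psi)$. So $\Psi=o(\Psi)$, and eventually $\Psi=0$. Then $D=D_1=D_2=0$ by (15).

**An escape.** Since $D_1=0$, we have $b_{1j}b_{2j}\ge0$ for every $j$. Together with $D=0$, this places $\delta$ in the polytope

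$$\mathcal P=\{\delta':\ |\delta_j'|\le|m_j|\text{ for all }j,\ \langle\operatorname{sign}m,\delta'\rangle=0\}.$$

The penalty is constant on $\mathcal P$, because $\|m\pm\delta'\|_1=\|m\|_1$ there.

Pick $i\in J'\cap J_1$ and $j\in J'\cap J_2$. A small positive multiple $v$ of $\operatorname{sign}(m_i)\mathbf e_i-\operatorname{sign}(m_j)\mathbf e_j$ satisfies $v\in\mathcal P$, $\|v\|<\rho$ and $\langle v,\delta^*\rangle>0$.

For small $\theta>0$, the intermediate value theorem gives $\theta'$, tending to zero with $\theta$, such that

$$\delta'=(1-\theta)\delta+\theta v+\theta'h$$

has norm $\rho$. The box constraints on $K$ are slack, so $\delta'\in\mathcal P$. Since $\langle\delta',\delta^*\rangle=\theta\langle v,\delta^*\rangle>0$, at least one angle $\psi_k$ is nonzero at $\delta'$. By (2), $L$ is strictly smaller there. This contradicts local minimality. ∎

## Appendix F: Proof of Lemma 5.5

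Put

$$\gamma_0=(\rho_0^2-\|m^*\|^2)^{1/2}\in[c,C],\qquad\ell_0=2\lambda(1+\|m^*\|_1+\gamma_0)\asymp\lambda\sqrt s.$$

For $(\gamma,\ell)\in[\gamma_0/2,2\gamma_0]\times[\ell_0/2,2\ell_0]$, define $A$ and $B$ as in the lemma, and set

$$m=\frac{Am^*-2\ell\operatorname{sign}m^*}{A-B},\qquad\alpha=(\tau^2+\|u\|^2)^{1/2},\qquad\bar\rho=\frac{4\alpha}{\pi(2+B)}.$$

Then $\|u\|_\infty\le C\lambda\sqrt s$ and $\|u\|+|\bar\rho-\rho_0|\le C\lambda s$. On $J$, we have $m_j/m_j^*\in[1/2,2]$. The map

$$(\gamma,\ell)\longmapsto\Big((\bar\rho^2-\|m\|^2)^{1/2},\ 2\lambda(1+\|m\|_1+\gamma)\Big)$$

therefore sends the rectangle continuously into itself. Take a Brouwer fixed point. Then $\rho=\bar\rho$, which gives property 1.

The numbers $|m_j|$, $m_ju_j$ and $m_j\delta_j^*$ depend only on the type of $j$. Since $\epsilon$ is balanced, $\delta$ is orthogonal to $u$ and $\delta^*$, and $\|b_1\|_1=\|b_2\|_1=\|m\|_1+\gamma$. Exchanging the two entries of a type negates $u_j\delta_j^*$ and $m_j\delta_j^*$, so $u,m\perp\delta^*$. This proves property 2.

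Now $\psi_k=0$ and $\alpha_k=\alpha$. Equations (3)–(4) give

$$\nabla_mL=\Big(2-\frac{4\rho}{\pi\alpha}\Big)u=Au,\qquad\nabla_\delta L=\Big(2-\frac{4\alpha}{\pi\rho}\Big)\delta=-B\delta,$$

which is property 3. The gradients in $b_1$ and $b_2$ are $\frac12(Au\mp B\delta)$. We check property 4 by coordinate.

- At $j_0$, the entries of $b_1,b_2$ are $\pm\gamma$, and the derivatives are $\mp\ell$.
- At $j\in J$, one entry is $2m_j$, with derivative $\frac12(Au_j-Bm_j)=-\ell\operatorname{sign}m_j$. The other entry is zero, with derivative $-\ell\operatorname{sign}m_j+Bm_j$. Since $|m_j|\le\gamma/2$ for large $s$, its magnitude is $\ell-B|m_j|\le\ell-c\lambda$.
- At every other coordinate, both entries and both derivatives vanish. ∎

## Appendix G: Proof of Lemma 5.6

Here $o(1)$ is uniform as $s\to\infty$ and $\lambda s\to0$. Constants do not depend on $c_0\le1$.

Let $\omega$ be the $\ell_1$ norm of $h$ on the zero entries of $b$. Convexity of the square and Lemma 5.5(4) give

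$$F(b+h)-F(b)\ge c\lambda\omega+\mathrm{Rem},\qquad\mathrm{Rem}=L(b+h)-L(b)-\langle\nabla L(b),h\rangle.\tag{16}$$

Let $p$ and $q$ be the increments of $m$ and $\delta$. The support pattern of $b$ implies

$$q=\epsilon\odot p+q_{j_0}\mathbf e_{j_0}+q',\qquad\|q'\|_1\le\omega,\qquad\|h\|_1\le C(\sqrt s\,\|p\|+|q_{j_0}|+\omega).\tag{17}$$

By (2), $L$ is a smooth function of the five scalars

$$I=\big(\|u\|^2,\ \|\delta\|^2,\ \langle u,\delta^*\rangle,\ \langle u,\delta\rangle,\ \langle\delta,\delta^*\rangle\big)$$

near $I^0=(0,\rho_0^2,0,0,0)$. Indeed, $\alpha_k^2=\tau^2+I_1\mp2I_3$ and $\alpha_k\rho\sin\psi_k=I_5\mp I_4$. At our candidate, the gradient in $I$ is $(A/2,-B/2,0,0,0)$.

Use $H(\psi)=\frac2\pi(1+\frac12\sin^2\psi)+O(\psi^4)$. For an increment $\Delta$ of $I$, the quadratic Taylor term at $I^0$ is

$$\frac{\Delta_2^2}{4\rho_0^2}+\frac{4\Delta_3^2}{\pi^2\tau^2}-\frac{\Delta_4^2+\Delta_5^2}{\tau^2}+O(|\Delta_1|\,\|\Delta\|).$$

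Both $b$ and $b+h$ have $I=I^0+o(1)$. Also $\Delta_1=2\langle u,p\rangle+\|p\|^2=o(\|p\|)$ and $\Delta_2=2\langle\delta,q\rangle+\|q\|^2$. Taylor's theorem therefore gives

$$\mathrm{Rem}\ge\Big(1-\frac4{\pi^2}\Big)\|p\|^2-\frac B2\|q\|^2+\frac{\Delta_2^2}{4\rho_0^2}-\frac{\Delta_4^2+\Delta_5^2}{\tau^2}-o(\|p\|^2+\|\Delta\|^2).\tag{18}$$

By (17) and Lemma 5.5, $\Delta_3=O(\|p\|)$ and

$$\Delta_4=\langle p,\delta\rangle+o(\|p\|)+O(\omega/\sqrt s),\qquad\Delta_5=\langle p,\epsilon\odot\delta^*\rangle+O(\omega/\sqrt s).$$

The vectors $\delta$ and $\epsilon\odot\delta^*$ are orthogonal, because their inner product is $\langle m,\delta^*\rangle=0$. Both have norm at most $\rho_0+o(1)$. For the second, this uses $|\delta_j^*|\le|m_j^*|$ on $J$ and $\|m^*\|<\rho_0$. Bessel's inequality gives

$$\frac{\Delta_4^2+\Delta_5^2}{\tau^2}\le\frac{4.5}{\pi^2}\|p\|^2+\frac{C\omega^2}s.$$

Since $8.5<\pi^2$, (18) becomes

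$$\mathrm{Rem}\ge c(\|p\|^2+\Delta_2^2)-C\omega^2/s-C\lambda\sqrt s\,\|q\|^2.\tag{19}$$

Next, (17) gives $\|q\|^2\le3(\|p\|^2+q_{j_0}^2+\omega^2)$ and

$$\Delta_2=2\gamma q_{j_0}+O(\|p\|+\omega/\sqrt s)+\|q\|^2.$$

Using $\omega\le s^{-1/2}$ and $q_{j_0}=o(1)$, we obtain $|q_{j_0}|\le C(|\Delta_2|+\|p\|+\omega/\sqrt s)$. Substituting into (19) and (16),

$$F(b+h)-F(b)\ge c\big(\lambda\omega+\|p\|^2+q_{j_0}^2\big)-C\big(s^{-1}+\lambda\sqrt s\big)\omega^2.$$

Because $\omega\le r$, the last term is at most $Cc_0\lambda\omega$, and it is absorbed when $c_0$ is small. Finally $\lambda\omega\ge\omega^2/s$, so (17) gives the bound $c\|h\|_1^2/s$. ∎
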